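# Repeated Crossovers: How Many Rounds It Takes to Forge Any Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The Crossover Process of Nock, Patrini, Lattimore and Caetano splits the features of a dataset in two and re-pairs the halves, with one split shared by all records. We ask how many such rounds, with changing splits, are needed to replace the dependence structure by an arbitrary one with the same marginals.

For distributions on $d$ features we find the exact answer: $t$ rounds always suffice if and only if $d\le N_t$, where $N_0,N_1,\ldots=1,2,3,4,6,8,12,\ldots$. When $d$ is a power of two, erasing all dependence takes $\log_2 d$ rounds and forging it takes $2\log_2 d-1$, even for binary features.

For samples of $m$ records over $q$ symbols, the answer is
$$(1+o(1))\,\frac{d\log q}{\log m}+O(\log d),$$
uniformly in $2\le q,d\le m$. Up to the logarithmic term, the counting bound is thus attained with its leading constant for every alphabet size. When $q=m^{o(1)}$, we also obtain the answer for prescribed marginals, in terms of their total entropy. In every case the splits can be fixed without looking at the dependences in the data or in the target.

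**Keywords**: Data swapping, Fixed marginals, Recombination, Inference attacks, Hypergraph matchings.

## 1 Introduction

We study how much control over a dataset is obtained by repeatedly shuffling one block of features against the others. The marginals never change. The question is how soon everything else can.

Consider a statistics office that protects a census table by $t$ rounds of such shuffling. It announces which features were shuffled in each round, and keeps the permutations secret. An attacker looks at the release and asks which tables could have been the original. For small $t$ the release says a great deal, since features that were never separated keep their joint distribution. Separating every pair takes $\lceil\log_2 d\rceil$ rounds, but subtler constraints survive. How large must $t$ be before every table with the right marginals is a possible original?

The single round is the Crossover Process (CP) of Nock et al. (2016). They study its effect on odds ratios, kernel measures of independence and causal queries. They compose CPs only along a fixed split, which gives another CP. They also observe that choosing one split against many causal queries contains the NP-complete Set Splitting problem. We let the split change.

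Related moves appear in three other areas. Data swapping (Dalenius and Reiss, 1982) exchanges attributes between records, and Takemura and Hara (2006) determine when two records can be swapped under marginal constraints. In risk aggregation, the block rearrangement algorithm (Bernard and McLeish, 2015) uses our move, with a particular permutation, as a descent step for the variance of a sum. In population genetics, recombination drives a law to the product of its marginals in logarithmic time (Rabani et al., 1998), with cutoff at $\log_2 d$ for balanced binary features (Caputo et al., 2024). There each mating draws its own split, and the product is the only destination.

Two bounds follow from this background. Treating one column at a time takes $d-1$ rounds. For distributions, the fragmentation argument of Rabani et al. gives $2\lceil\log_2 d\rceil$ rounds, by going to the product and back. We know of no earlier work that decides whether this detour is necessary, or that improves on $d-1$ for finite samples with $d\le m$.

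> In summary, forging a dependence structure costs twice as many rounds as erasing one. A finite sample adds a second cost: one round for every $\log_2 m$ bits in a record.

Our **main contribution** is to determine the diameter of the set of datasets with given marginals under crossovers. We obtain

- **(a)** its exact worst-case value for distributions, with a sharp threshold just below it;
- **(b)** its worst-case value for finite samples over any alphabet, up to a factor $1+o(1)$ and an additive $O(\log d)$;
- **(c)** its dependence on the entropy of the marginals, for alphabets of size $m^{o(1)}$.

Part (b) is least expected for large alphabets. If $q=m^{0.6}$, one permutation has enough freedom to rearrange one column but not two. Nevertheless, about $0.6\,d$ permutations rearrange $d$ columns.

**Organisation of the paper** — §2 gives notations and §3 defines repeated crossovers. §4 treats distributions and §5 finite samples. §6 draws the consequences for labelled data and inference attacks, and §7 concludes. Proofs follow the references.

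## 2 General notations and definitions

**Samples** — Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and TV is the total variation distance. A *table* $S$ has $m$ rows (records), $d\ge2$ columns (features) and entries in $[q]$, where $2\le q\le m$. Column $j$ has empirical distribution $p_j$ and entropy $H_j$. We let
$$H=\sum_j H_j,\qquad \kappa=\frac{\log m}{\log q}\ge 1 .$$
Two tables of the same size are *compatible* if they have the same $p_j$ for all $j$.

**Distributions** — A *law* is a probability measure on a product of $d$ standard Borel spaces. Its marginal on a set $A$ of features is $P_A$. Two laws are *compatible* if their one-dimensional marginals agree.

## 3 Repeated crossovers

We use CPs whose shuffle matrix is a permutation matrix, so that the marginals are preserved.

**Definition 1.** A *crossover* with shuffle set $A$ and permutation $\pi$ moves, in every column of $A$, the entry of row $i$ to row $\pi(i)$. A *schedule* is a sequence $A_1,\dots,A_t$ of shuffle sets. It *connects* $S$ to $S'$ if some choice of permutations turns $S$ into $S'$, up to the order of the rows. The *distance* from $S$ to $S'$ is the least length of such a schedule. The largest distance between compatible tables is denoted $\Delta(m,d,q)$.

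A crossover keeps the joint distribution on each side of the split and couples the two sides anew. This gives the version for laws.

**Definition 2.** A crossover with shuffle set $A$ replaces a law $R$ by any law $R'$ with $R'_A=R_A$ and $R'_{A^c}=R_{A^c}$.

Crossovers are reversible. Reordering all the rows costs nothing at any stage, since it can be postponed to the end by conjugating the later permutations. The next Lemma says that small errors are cheap to remove, even when they affect every column.

**Lemma 3.** *There is a schedule of length $6\lceil\log d\rceil$, depending only on $d$, that connects any two compatible tables with $q<m$ that differ in at most $m/d-2d$ rows.*

(Proof in Subsection 8.1.)

## 4 Repeated crossovers and joint distributions

Let $N_0=1$, and $N_{2k-1}=2^k$, $N_{2k}=3\cdot2^{k-1}$ for $k\ge1$. Define
$$D(d)=\min\{t:N_t\ge d\}.$$

**Theorem 4.**

1. *One schedule of length $D(d)$ connects every two compatible laws on $d$ features.*
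2. *There are compatible laws $P,Q$ over a finite alphabet that no shorter schedule connects.*
3. *There are compatible laws on $\{0,1\}^d$ that need at least $D(d+1)-1$ crossovers.*

(Proof in Subsection 8.2.) For binary features, the answer is therefore exactly $D(d)$ when $d=2^k$ or $d=3\cdot 2^k$, and it is always within one of $D(d)$. Both lower bounds allow the schedule to depend on the two laws.

For comparison, the product of the marginals is reached in $\lceil\log d\rceil$ rounds: split according to each binary digit of the feature index, and couple the two sides independently. Theorem 4 shows that, in the worst case, no route saves more than two rounds over going through the product.

The next Theorem shows that allowing errors hardly helps.

**Theorem 5.** *Let $P,Q$ be the laws constructed for Theorem 4(2), and let $R$ be reached from $P$ by $t$ crossovers. Under every coupling of $X\sim R$ and $Y\sim Q$,*
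$$\mathbb E\,|\{j:X_j=Y_j\}|\le N_{t+1}-1 .$$

(Proof in Subsection 8.3.) Thus $D(d)$ rounds get every feature right, while $D(d)-c$ rounds get only a fraction $O(2^{-c/2})$ of them right.

## 5 Repeated crossovers and finite samples

A sample meets an obstacle that a law does not. A permutation carries about $m\log m$ bits, and a target table can carry $md\log q$ bits. This suggests that $d/\kappa$ rounds are needed. The estimate turns out to be right, including its constant.

**Theorem 6.** *As $m\to\infty$, uniformly over $2\le q\le m$ and $2\le d\le m$,*
$$\Delta(m,d,q)=(1+o(1))\,\frac{d\log q}{\log m}+O(\log d),$$
*and also $\Delta(m,d,q)\ge\log d$. The upper bound holds for every $d$. It is achieved by a schedule that depends only on $(m,d,q)$ and that also works for tables with more than $m$ rows.*

(Proof in Subsection 8.6.) In particular, $\Delta$ has order $\log d+d\log q/\log m$ throughout this range. The upper bound combines two constructions, each of which says more in its own regime. The first is for small alphabets.

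**Theorem 7.** *Let $d\le m$, and fix the column distributions $p_1,\dots,p_d$ of an $m$-row table. The largest distance between two tables with these distributions is*
$$\frac{H}{\log m}+O\!\left(d\kappa^{-4/3}+\log d\right),$$
*with an absolute implied constant.*

(Proof in Subsection 8.4.) The construction packs the columns into groups of entropy just under $\log m$, and spends one crossover on each group. Matching a counting bound by treating logarithmically many columns together goes back to Lupanov (1958); Patel et al. (2008) use it for reversible linear circuits. The difficulty here is that a crossover on a group leaves the joint distribution inside the group unchanged. All these distributions must be corrected at negligible total cost.

Grouping cannot do better than about $d/\lfloor\kappa\rfloor$ rounds for uniform columns. The second construction removes the rounding.

**Theorem 8.** *Fix integers $1\le t\le d$ and a real $0<\theta<t/d$. There is a schedule of length $t+8\lceil\log d\rceil$ that, for all large enough $m$, connects any two compatible tables with $q\le m^\theta$.*

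(Proof in Subsection 8.5.) Here each feature is shuffled during an interval of rounds, and the intervals are the edges of a graph with no dense spot. The $t$ permutations are found together, as a nearly perfect matching in a hypergraph.

## 6 Repeated crossovers and inference attacks

For labelled data, Nock et al. use *block-class* crossovers, which have a common shuffle set and permute rows within each class. Since the schedules of Theorems 4 and 6 do not depend on the data, they can be run in all classes at once. This gives the following.

**Corollary 9.** *With $D(d)$ block-class crossovers, a labelled law can be turned into any other with the same class probabilities and class-conditional marginals. The same holds for labelled samples, with the schedule of Theorem 6 for $m$ equal to the size of the smallest class (assumed at least $q$).*

Take any causal model whose observed law has the right class probabilities and class-conditional marginals. After $D(d)$ rounds, the released law can be exactly that observed law. Every identification formula valid in the model then returns the model's causal effects. No enumeration of adjustment sets and no search for a split is needed.

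For samples, the curator may draw the target uniformly among the tables that are compatible within each class. The release then has exactly the distribution obtained by shuffling every column independently within each class.

These operations preserve the mean operator $\mathbb E[y\cdot x]$. We make no claim about the accuracy of a classifier trained on the release, which depends on the target chosen.

## 7 Discussion and conclusion

Two quantities govern the number of crossovers needed to control all dependences: about $2\log d$ rounds to route the features, and about $d\log q/\log m$ rounds to supply enough permutations.

Three questions remain open. For finite samples, we have not determined the constant in front of $\log d$. For alphabets of polynomial size, we have the worst case over marginals but not the entropy formula for each choice of marginals. Finally, our permutations depend on the data. We do not know whether independent uniform permutations make the table nearly uniform among compatible tables in the same number of rounds.

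## 8 Proofs

We use three published results.

**(T1)** (Gleason; see Bertram, 1972.) Every even permutation of $n\ge2$ points is a product of two $n$-cycles.

**(T2)** (Ruciński and Vince, 1986.) If $1\le v-1\le e\le\binom v2$, there is a graph with $v$ vertices and $e$ edges in which every non-empty vertex set $W$ spans at most $e(|W|-1)/(v-1)$ edges.

**(T3)** (Kahn, 1996.) For every $r$ and $\delta>0$ there is $\eta>0$ with the following property. Let $w\ge0$ be weights on the edges of an $r$-uniform hypergraph. Suppose the edges through any vertex have total weight at most $1$, and those through any two distinct vertices have total weight at most $\eta$. Then there is a matching with at least $(1-\delta)\sum_e w(e)$ edges.

In the constructions on tables, columns are numbered $0,\dots,d-1$ and rows are indexed by $\mathbb Z_m$. We use three devices.

**Shears** — The *shear* by a permutation $\rho$ applies $\rho^j$ to column $j$. It takes $\lceil\log d\rceil$ crossovers: for each binary digit $s$, apply $\rho^{2^s}$ to the columns whose index has that digit equal to 1. The schedule does not depend on $\rho$.

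**Scrambles** — For a permutation $\alpha$ of the rows, let $(S^\alpha)_{ij}=S_{\alpha(i-j),\,j}$. This is a reordering followed by a shear. By Lemma 3, for compatible $S,S'$ with $q<m$:

> **(∗)** If $t$ crossovers bring $S^\alpha$ to a table that differs from $S'^{\alpha'}$ in at most $m/d-2d$ rows, then $t+8\lceil\log d\rceil$ crossovers connect $S$ to $S'$. The added shuffle sets depend only on $d$.

**Batches** — The columns can be partitioned into batches that are treated in turn. Each batch then costs one extra crossover, to put its rows in the right order.

### 8.1 Proof of Lemma 3

Let $B$ consist of the rows where $S$ and $S'$ differ, together with, for each column, two rows where $S$ has equal entries. Such rows exist because $q<m$. Then $d|B|\le m$.

For each $j$, some permutation $f_j$ of $B$ turns column $j$ of $S$ into column $j$ of $S'$. By first swapping the two equal entries if needed, we may take $f_j$ even. Fix a $|B|$-cycle $h$ on $B$. By (T1),
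$$f_j=(g'_jh\,g_j'^{-1})(g_jh\,g_j^{-1})$$
for some permutations $g_j,g'_j$ of $B$.

Identify $d|B|$ of the rows with $\mathbb Z_d\times B$, so that $B$ is $\{0\}\times B$. Define row permutations, fixing all rows not mentioned, by
$$\rho(i,b)=(i+1,b),\qquad G(i,b)=(i,g_ib),\qquad \tilde h(0,b)=(0,hb).$$
Let $T$ be the shear by $\rho$. On column $j$, the operation $\Phi=T^{-1}GT$ acts as $(i,b)\mapsto(i,g_{i+j}b)$. Hence, on that column, $\Phi\tilde h\Phi^{-1}$ acts as $g_jhg_j^{-1}$ on $B$ and fixes every other row.

Define $\Phi'$ in the same way from the $g'_j$. Then $(\Phi'\tilde h\Phi'^{-1})(\Phi\tilde h\Phi^{-1})$ turns $S$ into $S'$. It consists of row reorderings and eight shears. The two middle shears cancel, which leaves six. ∎

### 8.2 Proof of Theorem 4

**Part 1.** One feature needs no crossover, and two features need one. For three features and laws $P,Q$, glue $P_{\{1,2\}}$ and $Q_{\{2,3\}}$ along their common marginal to get a law $R$. The shuffle set $\{3\}$ takes $P$ to $R$, and $\{1\}$ takes $R$ to $Q$.

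We continue by the recursion used for the networks of Beneš (1965). Let $t\ge1$ and $d\le N_{t+2}=2N_t$. Partition the features into sets $B,B'$ of size at most $N_t$. One crossover takes $P$ to $P_B\otimes P_{B'}$, and one takes $Q_B\otimes Q_{B'}$ to $Q$.

By induction, $B$ and $B'$ have schedules $(A_s)$ and $(A'_s)$ of length $t$, padded with empty sets if necessary. Let $(R_s)$ and $(R'_s)$ be the corresponding chains from $P_B$ to $Q_B$ and from $P_{B'}$ to $Q_{B'}$. Then $(R_s\otimes R'_s)$ is a chain for the schedule $(A_s\cup A'_s)$. The total length is $t+2$.

**Part 2.** Let $U$ be uniform in the vector space $\mathbb F_2^d$, with basis $e_1,\dots,e_d$. Let $P$ be the law of $(U,\dots,U)$ and $Q$ the law of $(U+e_1,\dots,U+e_d)$. Consider a chain $P=R_0,\dots,R_t=Q$ with shuffle sets $A_s$. Since $d\ge 2$, we have $t\ge1$. The count below is an elementary form of the rank computation for folded graphs (Stallings, 1983).

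Call features $i,j$ *locked at time $s$* if $X_i-X_j$ is $R_s$-almost surely constant, and call that constant an *offset*. Being locked is an equivalence relation. Let $n_s$ be its number of classes, so that $n_0=n_t=1$. Let $L_s$ be the span of all offsets at times up to $s$. Then $L_0=\{0\}$ and $\dim L_t\ge d-1$.

Two features on the same side of $A_s$ are locked at time $s-1$ if and only if they are locked at time $s$, with the same offset. So cutting the classes along $A_s$ gives the same non-empty pieces at both times. Their number $c_s$ satisfies
$$\max(n_{s-1},n_s)\le c_s\le 2b_s,\qquad\text{where } b_s=\min(n_{s-1},n_s).$$
In particular, $n_s$ changes by a factor of at most two in each step. Therefore $b_s\le\min(2^{s-1},2^{t-s})$.

Exactly $c_s-n_s$ classes at time $s$ consist of two pieces. Offsets within a piece lie in $L_{s-1}$. All offsets between the two pieces of one class are equal modulo $L_{s-1}$. Thus $\dim L_s-\dim L_{s-1}\le c_s-n_s$, and
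$$d-1\le\sum_{s=1}^t(2b_s-n_s)=\sum_{s=1}^t b_s-\sum_{s=1}^t(n_s-b_s).$$
The last sum adds up all the increases of the sequence $(n_s)$. It is therefore at least $\max_s n_s-1\ge b_k-1$, where $k=\lceil t/2\rceil$. We obtain
$$d\le 2+\sum_{s\ne k}\min(2^{s-1},2^{t-s}).$$
The right-hand side is $2^k$ if $t=2k-1$, and $3\cdot2^{k-1}$ if $t=2k$. So $d\le N_t$.

**The middle graph.** Given any chain $R_0,\dots,R_t$, let $a=\lfloor t/2\rfloor$. The first $a$ shuffle sets partition the features into *left cells*, and the remaining ones partition them into *right cells*. The law $R_a$ agrees with $R_0$ on each left cell, and with $R_t$ on each right cell.

Form a bipartite multigraph on the cells, in which feature $j$ is an edge joining the two cells that contain it. It has at most $2^a+2^{t-a}=N_{t+1}$ vertices. Two parallel edges count as a cycle. As in Vorob'ev (1962), cycles are the obstruction to gluing marginals.

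**Part 3.** Let $Z$ be a fair bit. Let $J$ be independent of $Z$, with $\Pr[J=j]=2^{-j}$ for $j\in[d]$ and $\Pr[J=0]=2^{-d}$. Take $X_j=Z$ under $R_0$, and $X_j=Z\oplus 1_{J=j}$ under $R_t$.

The function $\delta(i,j)=R_a[X_i\ne X_j]$ satisfies the triangle inequality. For $i\ne j$, it equals $0$ within a left cell and $2^{-i}+2^{-j}$ within a right cell.

Suppose the middle graph has a cycle. Its edges are paired at its right vertices. Let $j$ be its smallest edge. The pair containing $j$ has $\delta>2^{-j}$. Going the other way round the cycle bounds the same quantity by $\sum_{i>j}2^{-i}\le2^{-j}$, a contradiction.

So the graph is a forest, and $d\le N_{t+1}-1$. This says that $t+1\ge D(d+1)$. ∎

### 8.3 Proof of Theorem 5

Use the middle graph of a chain from $R_0=P$ to $R_t=R$. For a right cell $C$, let $M_C(x)$ be the largest size of a subset of $C$ on which $x_j-e_j$ is constant. Since $Y_j-e_j$ does not depend on $j$,
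$$|\{j:X_j=Y_j\}|\le\sum_CM_C(X).$$
Each $M_C$ depends only on the features in $C$. So the right-hand side has the same expectation under $R_t$ and under $R_a$.

Let $x$ be in the support of $R_a$. It is constant on left cells. Choose a maximising subset in each right cell, and suppose the chosen edges contain a cycle. Along this cycle, the value $x_j$ does not change at a left vertex, and changes by $e_i+e_j$ at a right vertex with edges $i,j$. The total change is the sum of $e_j$ over the edges of the cycle. This is non-zero, a contradiction.

The chosen edges thus form a forest, and $\sum_CM_C(x)\le N_{t+1}-1$. ∎

### 8.4 Proof of Theorem 7

We first show that a random scramble makes a group of columns nearly independent, provided its entropy is small.

**Lemma 10.** *Let $m\ge4d^2$, let $G$ be a set of columns, and let $\mu=\bigotimes_{j\in G}p_j$. Let $\Gamma$ be a non-empty subset of the support of $\mu$. If $\alpha$ is uniform and $f$ is the empirical law of $S^\alpha$ on $G$, then*
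$$\mathbb E\,\mathrm{TV}(f,\mu)\le\mu(\Gamma^c)+4d\sqrt{|\Gamma|/m}.$$

*Proof.* Put $\eta=4d^2/m\le1$. The values of $\alpha$ at up to $2d$ distinct positions have density at most $\prod_{i<2d}(1-i/m)^{-1}\le1+\eta$ with respect to independent uniform values. So the common law $\nu$ of the rows of $S^\alpha$ on $G$ satisfies $\nu\le(1+\eta)\mu$, and $\mathrm{TV}(\nu,\mu)\le\eta$.

Rows at cyclic distance at least $d$ use disjoint positions. Hence
$$\mathbb Ef(x)=\nu(x),\qquad \mathbb Ef(x)^2\le(1+\eta)\mu(x)^2+\frac{2d}m\,\nu(x).$$
It follows that
$$\sum_{x\in\Gamma}\frac{\mathbb E(f(x)-\mu(x))^2}{\mu(x)}\le\sum_{x\in\Gamma}\Big(\eta\mu(x)+2(\mu(x)-\nu(x))+\frac{4d}m\Big)\le3\eta+\frac{4d|\Gamma|}m\le\frac{16d^2|\Gamma|}m .$$
Now use $\mathrm{TV}(f,\mu)=\sum_x(\mu(x)-f(x))_+\le\mu(\Gamma^c)+\sum_{x\in\Gamma}|f(x)-\mu(x)|$ and Cauchy–Schwarz. ∎

**Upper bound.** We prove a slightly more general statement. Given $\kappa\ge1$ and numbers $h_j\in[0,1]$, there is a schedule of length at most
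$$\frac1\kappa\sum_jh_j+C\,(d\kappa^{-4/3}+\log d)\tag{1}$$
that connects all compatible tables with $m\ge q^\kappa$ and $H_j\le h_j\log q$. Here $C$ is an absolute constant. Since $d$ crossovers always suffice, we may assume that $\kappa$ exceeds a large absolute constant. Note that $m\ge2^\kappa$.

*Groups and batches.* Put $\varepsilon=\kappa^{-1/3}$, and give column $j$ the weight $h_j+\varepsilon$. Pack the columns greedily into groups of weight at most $(1-2\varepsilon)\kappa$. Every group but the last has weight at least $(1-3\varepsilon)\kappa$. The number of groups is therefore
$$n\le\frac1\kappa\sum_jh_j+O(1+d\kappa^{-4/3}).$$
Collect the groups into batches of $\lceil\kappa\rceil$, the last batch possibly smaller. A group has at most $\kappa/\varepsilon\le\kappa^2$ columns, so a batch has $d_0\le2\kappa^3$ columns. We treat each batch as a table of its own.

*Typical patterns.* For a group $G$, take $\Gamma=\{x:\mu(x)\ge q^{-(1-\varepsilon)\kappa}\}$. Then $|\Gamma|/m\le2^{-\varepsilon\kappa}$.

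Let $I_j=-\log_qp_j(X_j)$, with $X_j\sim p_j$. We have $I_j\ge0$, $\mathbb EI_j\le h_j$, and
$$\Pr[I_j>1+u]\le q\cdot q^{-1-u}\le2^{-u}\qquad(u\ge0).$$
So $\mathbb E[I_j^2e^{I_j/2}]\le c$ for an absolute constant $c\ge1$. With $\lambda=\varepsilon/c\le1/2$,
$$\mathbb Ee^{\lambda I_j}\le1+\lambda h_j+c\lambda^2\le e^{\lambda(h_j+\varepsilon)}.$$
Under $\mu$ the $I_j$ are independent, and Markov's inequality gives
$$\mu(\Gamma^c)=\Pr\Big[\sum_{j\in G}I_j>(1-\varepsilon)\kappa\Big]\le e^{-\lambda\varepsilon\kappa}=e^{-\kappa^{1/3}/c}.$$

*One batch.* By Lemma 10, the expected sum of $\mathrm{TV}(f,\mu)$ over the groups of a batch is at most
$$2\kappa\Big(e^{-\kappa^{1/3}/c}+8\kappa^3\,2^{-\kappa^{2/3}/2}\Big)\le\frac1{8\kappa^3}\le\frac1{4d_0}.$$
Fix $\alpha$ achieving this bound for $S$, and $\alpha'$ achieving it for $S'$. The laws $\mu$ are the same for both tables.

Let $f,f'$ be the empirical laws of $S^\alpha$ and $S'^{\alpha'}$ on a group $G$. One crossover with shuffle set $G$ makes the two tables agree on $G$ in all but $m\,\mathrm{TV}(f,f')$ rows. After one crossover per group, they differ in at most $m/(2d_0)\le m/d_0-2d_0$ rows. So (∗) applies.

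*Total cost.* We use $n$ crossovers, plus $8\lceil\log d_0\rceil+1$ per batch. The full batches contribute $O(n\log\kappa/\kappa)=O(1+d\kappa^{-4/3})$, and the last batch contributes $O(\log d)$. This proves (1). Taking $h_j=H_j/\log q$ gives the upper bound of the Theorem.

**Lower bound.** Let $m\ge6$ and $d\le m$, so that $2^dm!\le m^m$. From a given table, $t$ crossovers and a reordering reach at most $m!\,(2^dm!)^t\le m^{m(t+1)}$ tables.

The number of arrangements of column $j$ is a multinomial coefficient. It is at least $2^{mH_j}(m+1)^{-q}$, by the standard bound on type classes. It is also at least $2^{mH_j}e^{-m}$, since $(n/e)^n\le n!\le n^n$. So the largest distance $t$ satisfies
$$t+1\ \ge\ \frac1{\log m}\Big(H-d\cdot\min\Big\{\frac{q\log(m+1)}m,\ \log e\Big\}\Big).\tag{2}$$

If $\kappa\le3$, the lower bound of the Theorem is trivial because $H/\log m\le d$. Otherwise $m\ge8$ and $q\le\sqrt m$. The loss in (2) is then at most $2d/\sqrt m\le 2d\,2^{-\kappa/2}=O(d\kappa^{-4/3})$. ∎

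### 8.5 Proof of Theorem 8

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with $t,d,\theta$ fixed. They are uniform in the tables.

**The schedule.** Write $d=at+r$ with $a\ge0$ and $t\le r\le2t-1$. Then $r\le\binom{t+1}2$. On the vertices $0,\dots,t$, superpose $a$ spanning paths and the graph with $r$ edges given by (T2). This is a loopless multigraph with $d$ edges, in which every non-empty vertex set $W$ spans
$$e(W)\le\frac dt\,(|W|-1)\tag{3}$$
edges. The same density governs near-perfect tilings of random graphs (Ruciński, 1992; Alon and Yuster, 1993), which suggested the argument below.

Assign the edges to the columns, writing the edge of column $j$ as $\{u_j,v_j\}$ with $u_j<v_j$. The schedule is
$$A_s=\{j:u_j<s\le v_j\},\qquad s\in[t].$$

**Reduction to a matching.** A *trajectory* is a tuple $x=(x_0,\dots,x_t)\in\mathbb Z_m^{t+1}$. We view it as the hyperedge $\{(u,x_u):0\le u\le t\}$. Given $\alpha,\alpha'$, call it *valid* if
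$$(S^\alpha)_{x_{u_j},\,j}=(S'^{\alpha'})_{x_{v_j},\,j}\quad\text{for all }j.$$

A family of $m$ disjoint trajectories defines permutations by $\pi_s(x_{s-1})=x_s$. The corresponding crossovers carry the entry of column $j$ from row $x_{u_j}$ to row $x_{v_j}$. So each invalid trajectory causes at most $d$ wrong entries.

Any family of disjoint trajectories extends to one of size $m$. Also $q<m$, because $\theta<1$. By (∗), it is therefore enough to find $\alpha,\alpha'$ for which there are $(1-o(1))m$ disjoint valid trajectories.

**Weights.** Fix $\theta<\theta'<t/d$ and put $\Lambda=m^{\theta'}$. For rows $i,i'$, define
$$K_j(i,i')=\begin{cases}1/p_j(z)&\text{if }S_{ij}=S'_{i'j}=z\text{ and }p_j(z)\ge1/\Lambda,\\0&\text{otherwise.}\end{cases}$$
Then $0\le K_j\le\Lambda$. The average of $K_j$ over either argument is at most $1$, and its average over both is at least $1-q/\Lambda=1-o(1)$.

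Call $x$ *spread* if its coordinates are at pairwise cyclic distance at least $d$. Its $d$ *source positions* $x_{u_j}-j$ are then distinct, and so are its $d$ *target positions* $x_{v_j}-j$. Let $\alpha,\alpha'$ be independent uniform permutations. For spread $x$, put
$$w(x)=m^{-t}\prod_jK_j\big(\alpha(x_{u_j}-j),\ \alpha'(x_{v_j}-j)\big),$$
and put $w(x)=0$ otherwise. Every trajectory of positive weight is valid. Let $\deg(z)$ denote the total weight through a vertex $z$ of the hypergraph.

**First moment.** Consider the measure $m^{-2d}\prod_jK_j(i_j,i'_j)$ on tuples $(i_j,i'_j)_j$. Its total mass is $1-o(1)$. The tuples with a repetition among the $i_j$, or among the $i'_j$, have mass at most $d^2/m$.

For spread $x$, each tuple without such a repetition is produced by $\alpha,\alpha'$ with probability at least $m^{-2d}$. Hence $\mathbb Ew(x)\ge(1-o(1))m^{-t}$. Each vertex lies in $(1-o(1))m^t$ spread trajectories, so
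$$\mathbb E\deg(z)\ge1-o(1).\tag{4}$$

**Second moment.** Let $x,y$ be spread, possibly equal. Let $W=W(x,y)$ be the set of indices $u$ such that $y_u$ is at cyclic distance less than $d$ from some coordinate of $x$. We claim that
$$\mathbb E\,w(x)w(y)\le(1+o(1))\,m^{-2t}\Lambda^{e(W)}.\tag{5}$$

At the cost of a factor $1+o(1)$, we may treat the values of $\alpha$ and $\alpha'$ at the positions involved as independent and uniform. Form a bipartite multigraph with source positions on one side, target positions on the other, and one edge for each of the $2d$ factors $K_j$. It is a union of two matchings, one from $x$ and one from $y$. Its components are therefore paths and cycles, including double edges, and the expectation factorises over them.

A path contributes at most $1$, by averaging over its vertices from one end. A cycle contributes at most $\Lambda$, by bounding one factor by $\Lambda$ and treating the rest as a path.

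Each cycle contains an edge $j$ of $y$ whose two positions also belong to $x$. This forces $u_j,v_j\in W$. Distinct cycles give distinct $j$, so there are at most $e(W)$ cycles. This proves (5).

For given $x$ and $W$, there are $O(m^{t+1-|W|})$ choices of $y$. Put $\gamma=\Lambda^{d/t}/m$, which is $o(1)$ by the choice of $\theta'$. By (3) and (5),
$$\sum_{y:\,|W(x,y)|\ge2}\mathbb E\,w(x)w(y)=O\Big(m^{-t}\sum_{k=2}^{t+1}\gamma^{k-1}\Big)=o(m^{-t}).\tag{6}$$

Now let $x$ pass through $z=(u,i)$. Every $y$ through $z$ has $u\in W$. At most $m^t$ of them have $W=\{u\}$, and each of these contributes at most $(1+o(1))m^{-2t}$ by (5). The others are covered by (6). Summing over $x$ gives $\mathbb E\deg(z)^2\le1+o(1)$. With (4), this yields
$$\mathbb E\,|\deg(z)-1|=o(1).$$

Let $c(x)$ be the total weight of the trajectories that share at least two vertices with $x$, including $x$ itself. All of them have $|W|\ge2$. Summing (6) over $x$ gives $\mathbb E\sum_xw(x)c(x)=o(m)$.

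**Rounding.** We can therefore fix $\alpha,\alpha'$ such that, for some positive $\eta=o(1)$,
$$\sum_z|\deg(z)-1|+\sum_xw(x)c(x)\le\eta^2m .$$
The total weight is $\sum_i\deg(0,i)\ge(1-\eta^2)m$.

Delete every $x$ with $c(x)>\eta$. This removes weight at most $\eta m$. Then, at each vertex of degree above $1$, lower the weights until the degree is $1$. This removes at most $\eta^2m$ more.

All degrees are now at most $1$. Two vertices of a surviving trajectory $x$ lie together in trajectories of total weight at most $c(x)\le\eta$. Applying (T3) to the trajectories of positive weight gives $(1-o(1))m$ disjoint valid trajectories. ∎

### 8.6 Proof of Theorem 6

**Upper bound.** Fix $\varepsilon>0$. Choose $\kappa_1$ with $C\kappa_1^{-1/3}\le\varepsilon$, where $C$ is the constant in (1). If $\kappa\ge\kappa_1$, then (1) with all $h_j=1$ gives a schedule of length at most $(1+\varepsilon)d/\kappa+C\log d$.

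Suppose now that $\kappa<\kappa_1$. Choose an integer $b$ with $(3+8\lceil\log b\rceil)/b\le\varepsilon/\kappa_1$. Partition the columns into batches of size $b$, the last possibly smaller.

For a batch of $d_0$ columns, let $t=\lceil d_0/\kappa+1/2\rceil$. If $t\ge d_0$, treat its columns one at a time. Otherwise apply Theorem 8 with $\theta=(t-1/2)/d_0\ge1/\kappa$. Only finitely many pairs $(t,d_0)$ occur, so one threshold $m\ge m_0(\varepsilon)$ serves for all of them.

Including its extra crossover, a batch costs at most $d_0/\kappa+3+8\lceil\log d_0\rceil$. The total is at most
$$\frac d\kappa+\frac{\varepsilon d}{\kappa_1}+3+8\lceil\log d\rceil\le(1+\varepsilon)\frac d\kappa+O(\log d),$$
with an absolute implied constant.

In both cases the schedule does not depend on the tables. It remains valid when the number of rows increases with $q$ fixed.

**Lower bounds.** Take every column as balanced as possible. Then
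$$H_j\ge\log\frac m{\lceil m/q\rceil}\ge\log q-\log(1+q/m).$$
Both $\log(1+q/m)$ and the minimum in (2) are $o(1)$ when $q\le\sqrt m$, and $O(1)$ otherwise. In either case they are $o(\log q)$. So (2) gives $\Delta\ge(1-o(1))\,d/\kappa-1$.

Finally, let all columns of $S$ be the indicator of the same row. Let the columns of $S'$ be the indicators of $d$ different rows. Two columns that no shuffle set separates remain equal. A schedule of length $t$ that connects $S$ to $S'$ therefore has $2^t\ge d$. ∎
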